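# A TURNPIKE THEOREM WITHOUT CURVATURE FOR MOST REGULAR CONVEX ∞-HORIZON PROGRAMS AT LOW DISCOUNT RATES

Claude

*Autonomous unpublished manuscript*

We study discounted programs whose technology is a single closed convex set with $m$ goods and free disposal, and which have stationary primal and dual regular solutions in the sense of Evers. Strict concavity and differentiability are not assumed, so linear activity analysis is included. Optimal paths of such programs can fail to converge at discount factors arbitrarily near one. We prove that this is exceptional, uniformly in the technology.

Perturb the endowments, the storage costs and the matrix that carries goods into the next period, once and for all, by independent uniform amounts of small size $\sigma$. Fix a discount factor $\pi\in[1-1/\Lambda,1)$. With probability at least $1-\varepsilon$, all optimal paths from interior initial stocks converge, with their prices, to one steady state at the geometric rate $1-1/\Lambda$. The number $\Lambda$ is polynomial in $m$, $1/\sigma$, $1/\varepsilon$ and the regularity constant. If a common depreciation rate is perturbed instead of the whole matrix, the same holds with a polynomial of degree proportional to $m$. On the same event, and from regular initial stocks, the horizon needed by Evers' two-sided approximations grows only logarithmically in $1/(1-\pi)$.

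## 1. The Primal Problem

The model is the stationary case of Evers [5]. A list of symbols follows the references. There are $m$ goods, $n:=2m$, and the technology $E$ satisfies:

**A1:** $E$ is a closed convex subset of $\mathbb R\times\mathbb R^m_+\times\mathbb R^m_+$.

**A2:** If $(\mu,x,y)\in E$, $\bar\mu\le\mu$, $\bar x\ge x$ and $0\le\bar y\le y$, then $(\bar\mu,\bar x,\bar y)\in E$.

**A3:** For some $R\ge1$ there are $(\tilde\mu,\tilde x,\tilde y)\in E$ and $(\tilde\nu,\tilde p,\tilde q)\in\mathbb R\times\mathbb R^m_+\times\mathbb R^m_+$, with all six entries of norm at most $R$, such that
$$\tilde x\le\tilde y-e/R,\qquad \tilde p\le\tilde q-e/R,\qquad \mu-\tilde p\cdot x+\tilde q\cdot y\le\tilde\nu\ \text{ on }E.$$

Here $e=(1,\dots,1)$. These assumptions hold throughout. The function $f(x,y):=\sup\{\mu\mid(\mu,x,y)\in E\}$ takes values in $[-\infty,\infty)$. It is concave, upper semicontinuous and nondecreasing in $x$.

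*Economic interpretation:* $f(x,y)$ is the utility obtainable in a period that begins with stocks $x$ and ends with stocks $y$. A3 is the stationary form of the P- and D-regularity of [5]. Some stock can be expanded, and profit is bounded at some prices that rise during the period. The second requirement is automatic when outputs and utility are bounded above.

**Definitions (1-D1 and 2):**

**D1** (perturbations): Fix $0<\sigma\le1/(100mR^2)$. A perturbation consists of vectors $z,w\in\mathbb R^m$ and a matrix $G=\gamma(I+\Delta)$. The number $\gamma-1$ and the components of $z$ and $w$ are independent and uniform on $[-\sigma,\sigma]$. We treat two cases together.

- *Matrix case:* the entries of $\Delta$ are further independent variables, uniform on $[-\sigma,\sigma]$. Put $\iota:=1$.
- *Scalar case:* $\Delta=0$. Put $\iota:=m$.

**D2** (the program): Write $\xi=(x,y)$ and $f_w(\xi):=f(x,y)-w\cdot y$. For $\pi\in(0,1)$ and an initial stock $k$,
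$$V(k):=\sup\sum_{t\ge0}\pi^tf_w(\xi_t)\quad\text{subject to}\quad x_0=k,\quad x_{t+1}=Gy_t+z. \tag{1.1}$$
A path is optimal if it attains $V(k)>-\infty$. A stock is *interior* if $V>-\infty$ in a neighbourhood of it.

*Economic interpretation:* $z$ is an endowment, $w$ a storage cost, $\gamma$ a common factor of depreciation or growth, and $\Delta$ a slight conversion of goods in storage. Once these are drawn, the program is deterministic. A linear program stays linear. By A2, writing the balance of goods with inequalities would not change the value: discarded goods are simply counted among the inputs.

Let $Z_j:=(1+j/n)[-\sigma,\sigma]^n$ for $j=0,1,2$. Then $(z,w)$ is uniform on $Z_0$, and $\operatorname{vol}Z_2\le8\operatorname{vol}Z_0$. Since $\|G-I\|\le3m\sigma$, we have for all $(z,w)\in Z_2$ and $0<\pi\le1$
$$G\tilde y+z\ge\tilde x+\frac e{2R},\qquad \tilde q+w\ge\pi G^T\tilde p+\frac e{2R}. \tag{1.2}$$
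Put
$$V^-:=\frac{\tilde\mu-w\cdot\tilde y}{1-\pi},\qquad V^+(k):=\frac{\tilde\nu+\pi\tilde p\cdot z}{1-\pi}+\tilde p\cdot k.$$

**Proposition (1-P1):** The series in (1.1) has a limit in $[-\infty,\infty)$, and this limit is at most $V^+(k)-\sum_t\pi^t|y_t|/(2R)$. The function $V$ is concave, and $V(k)\ge V^-$ for $k\ge\tilde x$. An optimal path exists whenever $V(k)>-\infty$.

*Proof:* We may restrict attention to paths with all $f(\xi_t)$ finite. By A3 and (1.2),
$$f_w(\xi)=\tilde\nu+\pi\tilde p\cdot z+\tilde p\cdot x-\pi\tilde p\cdot(Gy+z)-g(\xi),\qquad g(\xi)\ge\frac{|y|}{2R}, \tag{1.3}$$
where $g$ is lower semicontinuous. The price terms telescope along a path. If $\sum\pi^tg(\xi_t)=\infty$, the series tends to $-\infty$. Otherwise $\pi^tx_t\to0$, and the series equals $V^+(k)-\sum\pi^tg(\xi_t)$.

The last sum has compact sublevel sets in the product topology, which gives existence. The path with $y_t=\tilde y$ gives the lower bound. Concavity of $V$ follows from that of $f$. ∎

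## 2. The Dual Problem

**Definitions (2-D1 to 3):**

**D1:** For input prices $p$ and output prices $q$ write $\eta=(-p,q)$. Let $\Gamma$ be the set of pairs $\omega=(\xi,\eta)$ such that $\xi$ maximizes the profit $f(\bar\xi)+\eta\cdot\bar\xi$. Thus $\Gamma$ is the graph of the subdifferential of $-f$. On $\Gamma$ we have $x,y,p\ge0$. We use the norm $|\omega|:=|\xi|+|\eta|$.

**D2:** A *supported path* is a sequence $\omega_t\in\Gamma$ such that $(\xi_t)$ is optimal, $p_t$ is a supergradient of $V$ at $x_t$, and
$$q_t=\pi G^Tp_{t+1}-w.$$

**D3:** A *steady state* is a point $\omega^*\in\Gamma$ with $x^*=Gy^*+z$ and $q^*=\pi G^Tp^*-w$.

The next facts belong to the duality theory of Weitzman [20] and Evers [5]. We derive them in the form needed here.

**Proposition (2-P1 to 3):**

**P1:** Every optimal path from an interior stock has prices that make it a supported path.

**P2:** On a supported path $\sum\pi^t|\omega_t|<\infty$, and
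$$\sum_{t\ge1}\pi^t|p_t|\le2R\,\bigl(V(k)-V^-+p_0\cdot(\tilde x-k)\bigr). \tag{2.1}$$

**P3:** A steady state, repeated forever, is a supported path.

*Proof:* P1: There is a supergradient $p_0$ at $k$. Given $p_t$, the principle of optimality shows that $\xi_t$ maximizes $f_w(x,y)+\pi V(Gy+z)-p_t\cdot x$. By (1.2), $V$ is continuous at $G\tilde y+z$. The sum rule for supergradients [15] therefore supplies $p_{t+1}$.

P2: Put $c_t:=p_t\cdot(\tilde x-x_t)$. Compare the profits of $\xi_t$ and $(\tilde x,\tilde y)$ at the prices $\eta_t$. With (1.2) this gives
$$\frac{\pi|p_{t+1}|}{2R}\le f_w(\xi_t)-(1-\pi)V^-+c_t-\pi c_{t+1}.$$
Now $c_t\ge V(\tilde x)-V^+(x_t)$ and $\pi^tx_t\to0$, so $\liminf\pi^tc_t\ge0$. Discounted summation yields (2.1). The quantities are summable by 1-P1.

P3: On any path,
$$f_w(\xi_t)-f_w(\xi^*)\le p^*\cdot(x_t-x^*)-\pi p^*\cdot(x_{t+1}-x^*).$$
Paths of finite value have $\pi^tx_t\to0$. Hence $V(k)\le f_w(\xi^*)/(1-\pi)+p^*\cdot(k-x^*)$ for all $k$, with equality at $k=x^*$. ∎

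**Definition (2-D4):** The program has the *turnpike property with constant $\Lambda$* if there is a steady state $\omega^*$ such that every supported path satisfies
$$|\omega_t-\omega^*|\le\Lambda\,(1-1/\Lambda)^t\,|\omega_0-\omega^*|,\qquad t\ge0.$$

In that case the steady state is unique. By 2-P1, every optimal path from an interior stock converges to it. So the capital stock invariant under optimization, in the sense of Hansen and Koopmans [7], does describe the long run.

Our aim is to establish 2-D4 for most perturbations (Theorem 6-P1). For $\pi$ near one, convergence is known under smoothness with a negative definite Hessian (Scheinkman [16]), and under quantitative curvature conditions (Cass and Shell [2], Montrucchio [13]). Without strict concavity, McKenzie [11] obtains convergence to a neighbourhood of the von Neumann facet. Work in control theory relies on strict dissipativity or on hyperbolicity of a smooth Hamiltonian system [6], [19]. The generic theorems of Zaslavski [21] concern Baire category in spaces of objective functions.

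Some exceptions must be allowed. Optimal paths can cycle for all $\pi$ near one (Majumdar and Mitra [10]), and for $\pi$ arbitrarily near one there are linear programs with chaotic solutions (Nishimura and Yano [14]). We measure the exceptions as in the smoothed analysis of Spielman and Teng [17], which has also been applied to discounted games on finite graphs [9].

## 3. Sufficient Conditions for the Turnpike Property

**Definitions (3-D1 and 2):** Fix $\omega^*\in\Gamma$. Deviations from $\xi^*$ are written $U=(X,Y)$, and deviations from $\eta^*$ are written $W=(-P,Q)$.

**D1:** The primal value loss is $L(U):=f(\xi^*)-f(\xi^*+U)-\eta^*\cdot U$. The dual value loss $L^*$ is its convex conjugate. Both are nonnegative and vanish at $0$. Moreover
$$U\cdot W\le L(U)+L^*(W),\quad\text{with equality if }\omega^*+(U,W)\in\Gamma. \tag{3.1}$$

**D2:** Let $C\ge\max(1,|x^*|,|p^*|)$. The point $\omega^*$ is *$C$-stable* for $G$ if
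$$\sum_t|U_t|\le C\Bigl(\sum_t|X_{t+1}-GY_t|+N\rho+\frac1\rho\sum_tL(U_t)\Bigr), \tag{3.2}$$
$$\sum_t|W_t|\le C\Bigl(\sum_t|Q_t-G^TP_{t+1}|+N\rho+\frac1\rho\sum_tL^*(W_t)\Bigr) \tag{3.3}$$
for every $\rho\in(0,1]$, every $N\ge1$, and all sequences indexed by $\mathbb Z$ that vanish outside $N$ consecutive periods.

*Economic interpretation:* In a single period a deviation may cost nothing, as on a facet of a linear technology. Condition (3.2) says that a long sequence of deviations which respects the balance of goods must be costly. Condition (3.3) says the same of prices. Neither involves $\pi$.

**Proposition (3-P1):** Suppose that a steady state is $C$-stable, $\Lambda\ge400C^2$ and $1-1/\Lambda\le\pi<1$. Then the program has the turnpike property with constant $\Lambda$.

*Proof:* We combine the Liapunov function of [2] with geometric weights like those in Section 4 of [5]. Put $\beta:=1/(400C^2)$ and $\alpha:=1-\beta\le\pi$. For a supported path define
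$$d_t:=|\omega_t-\omega^*|,\qquad \delta_t:=-P_t\cdot X_t,\qquad L_t:=L(U_t)+L^*(W_t).$$
Concavity of $V$ and 2-P3 give $\delta_t\ge0$. We have $X_{t+1}=GY_t$ and $Q_t=\pi G^TP_{t+1}$, so (3.1) gives $L_t=\delta_t-\pi\delta_{t+1}$. Consequently
$$\sum\alpha^tL_t\le\sum\pi^tL_t\le\delta_0\le\min(d_0^2,\,Cd_0).$$
For the last bound, note that a good contributes positively to $\delta_0$ only if its stock or its price lies below the steady value. Since stocks and prices are nonnegative, $\delta_0\le|x^*||P_0|+|p^*||X_0|$.

Apply (3.2) and (3.3) to the deviations in periods $0,\dots,N$, extended by zero. Adding the results gives
$$\sum_{t\le N}d_t\le C\Bigl(2d_0+2d_N+2\beta\sum_{t\le N}d_t+2(N+1)\rho+\frac1\rho\sum_{t\le N}L_t\Bigr).$$
Let $S_j:=\sum_{t\ge0}\alpha^td_{j+t}$, which is finite by 2-P2. Multiply by $\beta\alpha^N$ and sum over $N\ge0$:
$$S_0\le C\,(2d_0+4\beta S_0+2\rho/\beta+\delta_0/\rho).$$
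Take $\rho=\min(1,d_0\sqrt\beta)$, or let $\rho\to0$ if $d_0=0$. The last two terms then total at most $3d_0/\sqrt\beta$. Since $4C\beta\le\frac12$, we obtain $S_0\le10Cd_0/\sqrt\beta=d_0/(2\beta)$.

The same argument applies to every tail of the path. Therefore
$$\alpha S_{j+1}=S_j-d_j\le(1-2\beta)S_j\le\alpha^2S_j,$$
and $d_t\le S_t\le\alpha^td_0/(2\beta)$. ∎

## 4. The Stationary Problem

In this section $G$ is fixed, and we study how the undiscounted steady states depend on $(z,w)$.

**Definition (4-D1):** On the space of all $\omega$ introduce the linear coordinates
$$a:=(x-Gy,\ G^Tp-q),\qquad b:=-(p,y).$$
We say that $\omega$ lies *over* $a$. The points of $\Gamma$ over $(z,w)$ are the solutions of 2-D3 with $\pi=1$. Direct calculation gives
$$\xi\cdot\eta=a\cdot b,\qquad|\omega|\le3(|a|+|b|),\qquad|a|\le2|\omega|.$$

The set $\Gamma$ is maximal monotone in $(\xi,\eta)$ [15]. By the first identity, it is also maximal monotone in $(a,b)$. Fix a number $0<\kappa\le\sigma/(6nR^2)$, to be chosen in Section 6, and put
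$$K:=9n/\kappa,\qquad\rho_1:=\frac{\sigma}{n(n+1)}.$$
By Minty's theorem [12], $s:=a+\kappa b$ maps $\Gamma$ one-to-one onto $\mathbb R^n$. Monotonicity makes $a$, $\kappa b$ and $a-\kappa b$ into 1-Lipschitz functions of $s$. Hence $\omega$ is a $K$-Lipschitz function of $s$. We write $a=J(s)$.

**Proposition (4-P1):** Over each $a\in Z_2$ lies a point of $\Gamma$, and every such point has $|b|\le6R^2$.

*Proof:* Let $a=(z,w)$. By (1.2) and (1.3) with $\pi=1$, the maximum of $f_w(Gy+\bar z,y)$ over $y$ is finite and attained for all $\bar z$ near $z$. It is concave in $\bar z$. A maximizer at $z$ and a supergradient $p$ at $z$ define a point of $\Gamma$ over $a$.

For any such point,
$$\tilde\mu-p\cdot\tilde x+q\cdot\tilde y\le f(\xi)+\xi\cdot\eta\le\tilde\nu+\tilde p\cdot x-\tilde q\cdot y+a\cdot b.$$
Rearranging gives
$$p\cdot(G\tilde y+z-\tilde x)+y\cdot(\tilde q+w-G^T\tilde p)\le\tilde\nu-\tilde\mu+\tilde p\cdot z+w\cdot\tilde y\le3R.$$
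Now use (1.2) and $p,y\ge0$. ∎

**Definitions (4-D2 and 3):**

**D2:** A finite Borel measure $\chi$ on $\mathbb R^n$ is *thin at $a$* if $\chi(B)\le\frac14\operatorname{vol}B$ for every open ball $B$ centred at $a$.

Stein and Strömberg [18] proved that the centred maximal operator for Euclidean balls in $\mathbb R^n$ has weak type $(1,1)$ with constant $O(n)$. Mollification and Fatou's lemma extend this from functions to measures. So, with an absolute constant $c_*$,
$$\operatorname{vol}\{a\mid\chi\text{ is not thin at }a\}\le c_*n\,\chi(\mathbb R^n). \tag{4.1}$$

**D3:** Put $\chi_0(A):=\operatorname{vol}J^{-1}(A\cap Z_2)-\operatorname{vol}(A\cap Z_2)$. This is a nonnegative measure, because $J$ is 1-Lipschitz and its range contains $Z_2$. A point $a\in Z_1$ is *calm* if $\chi_0$ is thin at $a$.

**Proposition (4-P2 and 3):**

**P2:** $\chi_0(\mathbb R^n)\le(100nR^2\kappa/\sigma)\operatorname{vol}Z_0$.

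**P3:** Exactly one point $\omega(a)\in\Gamma$ lies over a calm point $a$. If $\omega'\in\Gamma$ lies over $a'$ and $|a'-a|\le\rho_1$, then
$$|s'-s|\le(2n+1)|a'-a|,\qquad|\omega'-\omega(a)|\le K|a'-a|.$$

*Proof:* P2: By 4-P1, $J^{-1}(Z_2)\subset(1+6R^2\kappa/\sigma)Z_2$. Use $(1+u)^n\le1+2nu$ for $0\le nu\le1$.

P3: Take points of $\Gamma$ over $a$ and $a'$, with coordinates $s$ and $s'$. Let $d>0$ satisfy $|a'-a|\le d\le\rho_1$. The ball $B:=B(a,(n+1)d)$ lies in $Z_2$, and $J$ maps both $B(s,(n+1)d)$ and $B(s',nd)$ into it. If these two balls were disjoint, then
$$\chi_0(B)\ge\Bigl(\frac n{n+1}\Bigr)^n\operatorname{vol}B>\tfrac14\operatorname{vol}B,$$
contrary to calmness. Hence $|s'-s|\le(2n+1)d$. Letting $d$ decrease to $|a'-a|$ proves uniqueness and the first estimate. The second follows from $\kappa|b'-b|\le|s'-s|$. ∎

## 5. Stability of the Stationary Solutions

We first show that the linearized forms of (3.2) and (3.3) hold at most points. This is not enough, since a derivative may describe $\Gamma$ only on an arbitrarily small neighbourhood. Proposition 5-P3 then recovers the nonlinear inequalities at each scale $\rho$, using the derivative at a nearby point that depends on the scale and on the sequence.

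**Definition (5-D1):** Let $C_1\ge1$. A calm point $a$ is *$C_1$-hyperbolic* if there are matrices $D\xi$ and $D\eta$ with the following two properties. First, points $\omega'\in\Gamma$ over $a'$ satisfy
$$\omega'=\omega(a)+(D\xi,D\eta)(a'-a)+o(|a'-a|).$$
Second, all finitely supported sequences satisfy
$$\begin{aligned}\sum|U_t|&\le C_1\sum\bigl(|X_{t+1}-GY_t|+|D\eta^TU_t|\bigr),\\ \sum|W_t|&\le C_1\sum\bigl(|Q_t-G^TP_{t+1}|+|D\xi^TW_t|\bigr).\end{aligned} \tag{5.1}$$

A *cell* will mean a cube of side $\tau$ within the range of $(\gamma,\Delta)$. In the scalar case it is an interval of values of $\gamma$.

**Proposition (5-P1)** (preparation for 5-P2): Let $0<\theta<1$ and $\tau\le1/(6mK)$. Let $G_0$ correspond to a point of a cell, and let $H$ be a real $m\times m$ matrix with $\|H\|\le K$. Draw $(\gamma,\Delta)$ uniformly from the cell. With probability at least $1-\theta$, all finitely supported sequences satisfy
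$$\sum|Y_t|\le C_0\sum|Y_t-H(GY_{t-1}-G_0Y_t)|,\qquad C_0=\Bigl(\frac{mK}{\tau\theta}\Bigr)^{O(\iota)}.$$

*Proof:* The difference operator on the right has symbol $A(\lambda):=I+HG_0-\lambda HG$. Suppose that $\|A(\lambda)^{-1}\|\le M$ on the unit circle, with $M\ge1$. The second derivative of $A^{-1}$ along the circle then has norm at most $10K^2M^3$. So the norms of its Fourier coefficients sum to at most $41K^2M^3$. Convolution with these coefficients inverts the operator. It therefore suffices to bound $M$.

Since $\|G-G_0\|\le3m\tau$, we have $\|A(1)-I\|\le\frac12$ and $|\det A(1)|\ge2^{-m}$. For fixed $\Delta$, the determinant and the cofactors of $A$ are fixed polynomials in $\gamma\lambda$. Those that do not vanish identically have at most $m^3$ roots in all. Put $d:=\theta\tau/(8m^3)$. A root $\lambda=\zeta/\gamma$ lies within $d$ of the unit circle with probability at most $4d/\tau$. Thus, with probability at least $1-\theta/2$, every root is at distance at least $d$ from the circle. Call this event $\mathcal E$.

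*Scalar case.* On $\mathcal E$, each root $\lambda_j$ satisfies $|1-\lambda_j|\le(3/d)|\lambda-\lambda_j|$ for $|\lambda|=1$. Hence $|\det A(\lambda)|\ge(d/6)^m$. Since $\|A(\lambda)\|\le4K$, we may take $M=(24K/d)^m$.

*Matrix case.* On $\mathcal E$, each nonzero entry of $A^{-1}$ has logarithmic derivative of modulus at most $2m/d$ on the circle. Its maximum modulus is therefore at most three times its maximum over a fixed grid of at most $8m/d$ points.

At a grid point $\lambda$ we use a rank-one argument familiar from random operators [1]. As a function of $\Delta_{ij}$ alone, $\det A$ is affine, with logarithmic derivative $-\gamma\lambda(A^{-1}H)_{ji}$. Where $A$ is invertible, the modulus of this derivative is either $0$ or $1/|\Delta_{ij}-\zeta|$, with $\zeta\in\mathbb C$ independent of $\Delta_{ij}$. So
$$\Pr\bigl\{A\text{ is invertible and }|(A^{-1}H)_{ji}|>M'\bigr\}\le\frac3{\tau M'}.$$
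Take $M':=48m^3/(\theta\tau d)$. After discarding a part of $\mathcal E$ of probability at most $\theta/2$, all entries of $A^{-1}H$ are bounded by $M'$ on the grid. The identity $A^{-1}=I-A^{-1}H(G_0-\lambda G)$ then allows $M=12m^2M'$ on the whole circle. ∎

**Proposition (5-P2):** Let $0<\theta<1$. There are a number $C_1=(mRK/(\sigma\theta))^{O(\iota)}$ and a measurable function $F(\gamma,\Delta)$, of expectation at most $64\,\theta\operatorname{vol}Z_0$, such that the calm points which are not $C_1$-hyperbolic have outer volume at most $F(\gamma,\Delta)$.

*Proof:* We parametrize $\Gamma$ by $r:=\xi+\eta\in\mathbb R^n$, which does not depend on $G$. Such parametrizations are used for static genericity results in [3]. The maps $\xi(r)$ and $\eta(r)$ are 1-Lipschitz, so they have derivatives $\xi_r$ and $\eta_r$ almost everywhere. Let $a_G(r)$ be the coordinate $a$, and let $M_G$ be its derivative. Then $\|M_G\|\le4$.

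By the area formula [4], the integral of $|\det M_G|$ over a set equals the volume of its image under $a_G$, counted with multiplicity. In particular, points of nondifferentiability have a null image and may be ignored. The set $a_G^{-1}(Z_2)$ is bounded, so almost every fibre over $Z_2$ is finite. Fibres are convex by maximal monotonicity, so almost every one is a single point. Hence
$$\int_{a_G^{-1}(Z_2)}|\det M_G|\,dr=\operatorname{vol}Z_2. \tag{5.2}$$

Partition the range of $(\gamma,\Delta)$ into equal cells, with $\tau$ between $\sigma/(40n^2R^2K)$ and twice that number. Take $C_0\ge1$ from 5-P1, and put $C_1:=16C_0K$. Call $(\gamma,\Delta,r)$ *bad* if

1. $a_G(r)\in Z_1$ and $\|M_G^{-1}\|\le K$, and
2. (5.1) fails when $D\xi,D\eta,C_1$ are replaced by $\xi_r,\eta_r,4C_0K$.

The bad triples form a Borel set. If $a_G(r)$ is calm, then 4-P3 gives $\|M_G^{-1}\|\le K$. It also gives the expansion in 5-D1, with $D\xi=\xi_rM_G^{-1}$ and $D\eta=\eta_rM_G^{-1}$. Since $\|M_G\|\le4$, a calm point that is not $C_1$-hyperbolic comes from a bad triple. We may therefore take
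$$F:=\int_{\text{bad}}|\det M_G|\,dr.$$

Fix $r$, and fix a cell containing some $G_0$ that satisfies condition 1. Other cells contain no bad triples. By 4-P1 and the choice of $\tau$, every $G$ in this cell satisfies
$$a_G(r)\in Z_2,\qquad\|M_G-M_{G_0}\|\le6m\tau\le\frac1{2nK}.$$
Thus $|\det M_G|$ is within a factor two of $|\det M_{G_0}|$ throughout the cell.

Write $(z,w)$ for the coordinates $a_{G_0}$. We have the identities
$$U\cdot\eta=-(X-G_0Y)\cdot p-Y\cdot w,\qquad W\cdot\xi=(Q-G_0^TP)\cdot y-P\cdot z. \tag{5.3}$$
Since $M_{G_0}$ is invertible, $(z,w)$ are coordinates on the tangent space of $\Gamma$ at $r$. On this space put $H:=-(\partial p/\partial w)^T$ and $H':=(\partial y/\partial z)^T$. Both have norm at most $K$. Differentiating the first identity in $w$ and the second in $z$ gives
$$|Y-H(X-G_0Y)|\le K|\eta_r^TU|,\qquad|P-H'(Q-G_0^TP)|\le K|\xi_r^TW|.$$
In particular,
$$|Y_t-H(GY_{t-1}-G_0Y_t)|\le K\bigl(|\eta_r^TU_t|+|X_t-GY_{t-1}|\bigr).$$
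Also $|X_t|\le2|Y_{t-1}|+|X_t-GY_{t-1}|$. By 5-P1, the primal inequality in condition 2 therefore holds outside a fraction $\theta$ of the cell. The dual inequality follows in the same way, with $H'$, transposed matrices and reversed time.

So at most a fraction $2\theta$ of the cell is bad. This part carries at most a fraction $8\theta$ of the integral of $|\det M_G|$ over the cell. Sum over the cells, integrate in $r$, and use (5.2). The expectation of $F$ is at most $8\theta\operatorname{vol}Z_2$. ∎

**Proposition (5-P3):** Fix $G$. Let $\mathcal N\subset Z_1$ be a Borel set containing every point of $Z_1$ that is not $C_1$-hyperbolic, including those that are not calm. Put
$$\chi(A):=\chi_0(A)+\operatorname{vol}(A\cap\mathcal N).$$
If $\chi$ is thin at $a^*\in Z_0$, then $\omega^*:=\omega(a^*)$ is $C$-stable with $C:=18C_1^2K^6/\rho_1$.

*Proof:* The point $a^*$ is calm, and $C\ge\max(1,|x^*|,|p^*|)$ by 4-P1. Let $0<\rho\le\rho_1$, and take a sequence $U_t$ as in 3-D2 with finite total loss. Put
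$$S:=\sum|U_t|,\qquad T:=\sum|X_{t+1}-GY_t|,\qquad\Theta:=KT+NK^2\rho+\frac1\rho\sum L(U_t).$$

*Step 1: the $U_t$ are nearly orthogonal to nearby price deviations.* Let $\omega^*+(U',W')\in\Gamma$ be within $K\rho$ of $\omega^*$. By (3.1), $L^*(W')\le U'\cdot W'\le K^2\rho^2$. A second use of (3.1) gives
$$\sum(U_t\cdot W')^+\le\sum L(U_t)+NK^2\rho^2. \tag{5.4}$$

To bound the negative parts, consider $\bar U=(\bar X,\bar Y):=\sum U_t$. It satisfies $|\bar X-G\bar Y|\le T$. If $\bar Y\ne0$, choose a point of $\Gamma$ over $a^*-(0,\rho\bar Y/|\bar Y|)$. By 4-P3 it is within $K\rho$ of $\omega^*$. For this point, (5.3) with $G$ in place of $G_0$ gives
$$\bar U\cdot W'\ge\rho|\bar Y|-K\rho T.$$
With (5.4) we obtain $|\bar Y|\le\Theta$, and hence $|\bar U|\le4\Theta$. Therefore every point of $\Gamma$ within $K\rho$ of $\omega^*$ satisfies
$$\sum|U_t\cdot W'|=2\sum(U_t\cdot W')^+-\bar U\cdot W'\le6K\rho\,\Theta. \tag{5.5}$$

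*Step 2: passage from values to derivatives.* Let $s^*$ be the coordinate of $\omega^*$, and put $h_t(s):=U_t\cdot(\eta(s)-\eta^*)$. By (5.3), $h_t$ differs by a constant from $u\cdot b+v\cdot a$, where
$$u:=(X_t-GY_t,\,0),\qquad v:=(0,\,-Y_t).$$
Consequently
$$2\kappa h_t=(u+\kappa v)\cdot s-(u-\kappa v)\cdot(a-\kappa b)+\text{constant}.$$
The map $s\mapsto a-\kappa b$ is 1-Lipschitz, and $u\cdot v=0$. So, almost everywhere,
$$|u+\kappa v-2\kappa\nabla h_t|\le|u-\kappa v|=|u+\kappa v|.$$
Squaring gives
$$\kappa|\nabla h_t|^2\le(u+\kappa v)\cdot\nabla h_t. \tag{5.6}$$

The right side of (5.6) is a divergence, and $|u+\kappa v|\le3|U_t|$. Let $B:=B(s^*,\rho)$, and let $o_t$ be the average of $|h_t|$ over the boundary of $B$. By the divergence theorem, the average of $|\nabla h_t|^2$ over $B$ is at most
$$\frac{3n|U_t|\,o_t}{\kappa\rho}=\frac{K|U_t|\,o_t}{3\rho}.$$
Since $\omega$ is $K$-Lipschitz in $s$, (5.5) gives $\sum o_t\le6K\rho\Theta$. Apply the Cauchy–Schwarz inequality, first over $B$ and then over $t$. It follows that the average of $\sum_t|\nabla h_t|$ over $B$ is at most $2K\sqrt{S\Theta}$.

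*Step 3: choice of a hyperbolic point.* The map $J$ sends $B$ into $B(a^*,\rho)\subset Z_1$. Hence
$$\operatorname{vol}\{s\in B\mid J(s)\in\mathcal N\}\le\chi(B(a^*,\rho))\le\tfrac14\operatorname{vol}B.$$
By Markov's inequality, there is a point of differentiability $s'\in B$ such that $J(s')$ is $C_1$-hyperbolic and
$$\sum|\nabla h_t(s')|\le4K\sqrt{S\Theta}.$$
At $J(s')$, the first estimate of 4-P3 gives $|D\eta^TU_t|\le(2n+1)|\nabla h_t(s')|\le K|\nabla h_t(s')|$. Thus (5.1) yields
$$S\le C_1\bigl(T+4K^2\sqrt{S\Theta}\bigr),\qquad\text{and so}\qquad S\le18C_1^2K^4\,\Theta.$$
This is (3.2), with constant $18C_1^2K^6$, for $\rho\le\rho_1$. For general $\rho\in(0,1]$, apply it to $\rho\rho_1$.

For (3.3), use the second identity of (5.3) and interchange $L$ and $L^*$. In Step 1, move from $a^*$ to $a^*-(\rho\bar P/|\bar P|,0)$. In Step 2, take $h_t:=W_t\cdot(\xi(s)-\xi^*)$, $u:=(0,G^TP_t-Q_t)$ and $v:=(-P_t,0)$. Again $u\cdot v=0$, and all the estimates are unchanged. ∎

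## 6. The Turnpike Property

**Theorem (6-P1):** There is an absolute constant $c$ with the following property. Let $E$ satisfy A1 to A3, let $0<\sigma\le1/(100mR^2)$ and $0<\varepsilon<\frac12$, and put
$$\Lambda:=\Bigl(\frac{mR}{\sigma\varepsilon}\Bigr)^{c}\ \text{ in the matrix case},\qquad\Lambda:=\Bigl(\frac{mR}{\sigma\varepsilon}\Bigr)^{cm}\ \text{ in the scalar case}.$$
For each fixed $\pi\in[1-1/\Lambda,1)$, the following holds with probability at least $1-\varepsilon$ over the perturbation 1-D1. The program (1.1) has the turnpike property with constant $\Lambda$, and its steady state satisfies $|(p^*,y^*)|\le6R^2$. In particular, every optimal path from an interior stock converges geometrically to that steady state.

*Proof:* Put $\Lambda_0:=mR/(\sigma\varepsilon)\ge100$. By (4.1), the points of $Z_1$ that are not calm have volume at most $c_*n\chi_0(\mathbb R^n)$. By 5-P2, with probability at least $1-\varepsilon/2$ we have $F\le(128\theta/\varepsilon)\operatorname{vol}Z_0$. Fix such a $G$. In view of 4-P2, the measure of 5-P3 can be chosen so that
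$$\chi(\mathbb R^n)\le\Bigl((1+c_*n)\frac{100nR^2\kappa}\sigma+\frac{128\theta}\varepsilon\Bigr)\operatorname{vol}Z_0.$$
Choose $\kappa$ and $\theta$ to be fixed negative powers of $\Lambda_0$, so small that $c_*n\chi(\mathbb R^n)\le(\varepsilon/4)\operatorname{vol}Z_0$. Then $K=\Lambda_0^{O(1)}$ and $C=\Lambda_0^{O(\iota)}$.

Let $\mathcal S$ be the closed set of points of $Z_0$ at which $\chi$ is thin. By (4.1), $\operatorname{vol}\mathcal S\ge(1-\varepsilon/4)\operatorname{vol}Z_0$. By 5-P3, $\omega(a)$ is $C$-stable for every $a\in\mathcal S$.

It remains to introduce the discount factor. The point $\omega(a)$ is a steady state of (1.1) when $(z,w)$ equals
$$\Phi(a):=a-(1-\pi)\,(0,\,G^Tp(a)).$$
By 4-P1 and 4-P3, $p$ is Lipschitz on $\mathcal S$ with constant $K':=\max(K,12R^2/\rho_1)$. Hence, on $\mathcal S$,
$$|\Phi(a)-\Phi(a')|\ge\bigl(1-2K'(1-\pi)\bigr)|a-a'|,\qquad|\Phi(a)-a|\le12R^2(1-\pi).$$
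For $c$ large, the first inequality gives $\operatorname{vol}\Phi(\mathcal S)\ge(1-\varepsilon/8)\operatorname{vol}\mathcal S$. The second gives $\operatorname{vol}(\Phi(\mathcal S)\setminus Z_0)\le(\varepsilon/8)\operatorname{vol}Z_0$. So $\Phi(\mathcal S)$ covers a fraction at least $1-\varepsilon/2$ of $Z_0$.

The event that there is a $C$-stable steady state with $|(p^*,y^*)|\le6R^2$ is Borel, jointly in the perturbation, $\pi$ and $C$. Indeed, $-f$ and its conjugate are continuous along $\Gamma$, so the event is a projection of a closed set. By Fubini's theorem it has probability at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. Finally $\Lambda\ge400C^2$ for $c$ large, and 3-P1 applies. ∎

**Corollary (6-P2):** Assume A1 to A3. In either case of 1-D1, almost every perturbation has the following property. The turnpike property holds, with some constant, for all $\pi\in(0,1)$ outside a set $\Pi$ such that $\int_\Pi d\pi/(1-\pi)<\infty$.

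*Proof:* For $\pi$ near one, choose $\varepsilon$ so that $\Lambda=1/(1-\pi)$. The Borel event above, taken with $C=\sqrt\Lambda/20$, fails with probability at most $(mR/\sigma)(1-\pi)^{1/(c\iota)}$. This is integrable against $d\pi/(1-\pi)$. Apply Fubini's theorem. ∎

The next example is a form of the two-sector Robinson–Solow–Srinivasan model, whose optimal cycles were studied by Khan and Mitra [8]. One unit of labour is divided between building machines and operating them.

**Proposition (6-P3):** Let $m=1$, $G=\gamma$, and $f(x,y)=\min(x,1-y)$ for $x\ge0$, $0\le y\le1$. Then A1 to A3 hold with $R=1$. If $\pi\ge\frac12$ and $1\le\gamma<1/\pi$, the turnpike property fails for every $(z,w)\in Z_0$.

*Proof:* For A3, take $(\tilde\mu,\tilde x,\tilde y)=(0,0,1)$ and $(\tilde\nu,\tilde p,\tilde q)=(1,0,1)$. Points of $\Gamma$ with $x>0$ and $0<y<1$ have $p\in[0,1]$ and $q=1-p$. If moreover $0<p<1$, then $x+y=1$. There is a steady state with
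$$x^*=1-y^*=\frac{\gamma+z}{1+\gamma}\in(0,1),\qquad p^*=1-q^*=\frac{1+w}{1+\pi\gamma}\in(0,1).$$

Suppose that a supported path has $x_t\to x^*$. For large $t$ the prices are bounded and $P_{t+1}=-P_t/(\pi\gamma)$, so $P_t=0$. Then $X_{t+1}=-\gamma X_t$, so $X_t=0$ too. Thus $\omega_t=\omega^*$ for large $t$.

If $\omega_{t+1}=\omega^*$, then $y_t=y^*$ and $q_t=q^*$. The only maximizer of $f(x_t,y)+q^*y$ is $y=\max(0,1-x_t)$. Hence $x_t=x^*$ and $\omega_t=\omega^*$. By backward induction, $k=x^*$. Every $k>0$ is interior, so the turnpike property fails. ∎

At $\gamma=1$ the example shows that perturbing $z$ and $w$ alone is not enough. It also has failure probability at least $\min(1-\pi,\sigma)/(2\sigma)$. So in the scalar case $\Lambda$ cannot be smaller than $1/(2\sigma\varepsilon)$, and polynomial dependence on $1/\sigma$ and $1/\varepsilon$ is unavoidable. We have not determined the best exponent, nor whether the factor $m$ in the scalar exponent is needed.

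## 7. Approximations by Finite Horizon Programs

**Definition (7-D1):** The programs 6-D7 and 6-D8 of [5] take the following form here. For $h\ge1$, both maximize
$$\sum_{t<h}\pi^tf_w(\xi_t)+\frac{\pi^h}{1-\pi}f_w(\xi_h)$$
subject to $x_0\le k$ and $x_{t+1}\le Gy_t+z$ for $t\le h-2$. They differ in the last period.

- The *lower program*, with value $\varphi(h)$, requires $x_h\le Gy_{h-1}+z$ and $x_h\le Gy_h+z$.
- The *upper program*, with value $\psi(h)$, requires $x_h\le(1-\pi)(Gy_{h-1}+z)+\pi(Gy_h+z)$.

Repeating the last period forever shows that $\varphi(h)\le V(k)$. Replacing the tail of an optimal path by its discounted average shows that $V(k)\le\psi(h)$.

The error estimate in [5] decays like $\alpha^h$ with $\alpha>\pi$, so it calls for a horizon of order at least $1/(1-\pi)$. For most perturbations the rate can be made independent of $\pi$.

**Theorem (7-P1):** Under the hypotheses of 6-P1, and on the event described there, every $k\ge\tilde x+e/R$ and every $h\ge1$ satisfy
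$$\psi(h)-\varphi(h)\le\Lambda^2\Bigl(\frac{1+|k|}{1-\pi}\Bigr)^2\Bigl(1-\frac1\Lambda\Bigr)^h.$$
Hence the gap is at most $\delta\in(0,1)$ as soon as $h\ge2\Lambda\log\dfrac{\Lambda(1+|k|)}{\delta(1-\pi)}$.

*Proof:* Put $\Omega:=3R(1+|k|)/(1-\pi)$, so that $V^+(k)-V^-\le\Omega$. Take a supported path from $k$, and let $d_t:=|\omega_t-\omega^*|$. By 1-P1 and (2.1), both $\sum_{t\ge0}\pi^t|y_t|$ and $\sum_{t\ge0}\pi^t|p_t|$ are at most $2R\Omega$. Thus $d_0=O(R\Omega)$.

*Lower program.* Put $\vartheta:=\min(1,2Rd_h)$. Mix the sequence $\xi_0,\dots,\xi_{h-1},\xi^*$ with the constant sequence $(\tilde x,\tilde y)$, giving the latter weight $\vartheta$. By (1.2) the mixture is feasible. Since $V(x_h)-V(x^*)\le|p^*|d_h$,
$$\varphi(h)\ge V(k)-\vartheta\Omega-6R^2d_h.$$

*Upper program.* Let $\xi'_0,\dots,\xi'_h$ be feasible, with objective value $\Psi\ge V(k)$, and put $k':=Gy'_{h-1}+z$. Summing (1.3) with the weights of the objective gives $\pi^{h-1}|y'_{h-1}|\le2R\Omega$. Hence $\pi^h|k'-x^*|=O(R\Omega)$.

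Next compare $\xi'_t$ with $\xi_t$ at the prices $\eta_t$ for $t<h$, and $\xi'_h$ with $\xi^*$ at the prices $\eta^*$. The price terms telescope, leaving
$$\Psi\le V(k)+\pi^h\bigl(V(x^*)-V(x_h)-p_h\cdot(k'-x_h)+p^*\cdot(k'-x^*)\bigr).$$
Because $V(x^*)-V(x_h)\le p_h\cdot(x^*-x_h)$, it follows that
$$\Psi\le V(k)+\pi^h(p^*-p_h)\cdot(k'-x^*)\le V(k)+O(R\Omega)\,d_h.$$

Together with 2-D4, the two estimates give $\psi(h)-\varphi(h)\le O(R^2\Omega^2)\,\Lambda(1-1/\Lambda)^h$. The remaining factor $O(R^4)$ is at most $\Lambda$ when the constant $c$ of 6-P1 is chosen large enough. ∎

## LIST OF SYMBOLS

*General notation*

- $x\cdot y$, $|x|$, $\|G\|$: inner product, Euclidean norm, operator norm.
- $B(a,\rho)$, $\operatorname{vol}$: open ball, Lebesgue measure.
- $u^+$: the positive part of a number $u$.
- $O(\cdot)$: a bound with an absolute constant.

*The program*

- $\xi=(x,y)$, $\eta=(-p,q)$, $\omega=(\xi,\eta)$: quantities, prices, and their pair.
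- $U=(X,Y)$, $W=(-P,Q)$: deviations of quantities and of prices.
- $G,z,w$: the perturbation (1-D1).
- $V$, $\Gamma$: the value function (1-D2) and the profit-maximizing pairs (2-D1).
- $L,L^*$: primal and dual value losses (3-D1).

*The stationary problem*

- $Z_0\subset Z_1\subset Z_2$: cubes of vectors $(z,w)$ (Section 1).
- $a,b,s,J$ and $\kappa,K,\rho_1$: coordinates on $\Gamma$ and associated constants (4-D1).
- $\chi_0,\chi$: the measures of 4-D3 and 5-P3.
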